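# A Parameter-Free Algorithm for Linear Contextual Bandits with History-Dependent Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study misspecified linear contextual bandits in which the feature vectors are fixed in advance, while the approximation error and the noise distribution may depend on the history. Without such dependence, the SupLinUCB variant of Takemura et al. (2021) has $\tilde O(\sqrt{dT\log K}+\varepsilon\sqrt d\,T)$ regret for an unknown error level $\varepsilon$. We ask whether this guarantee survives the dependence. We show that the algorithm fails: it can suffer linear regret with two arms for every $\varepsilon>0$, and even for $\varepsilon=0$ under conditionally sub-Gaussian noise. We then give an algorithm that attains the bound, with $\varepsilon$ replaced by the root-mean-square error $\bar\varepsilon$. The construction applies to every function class. It converts any algorithm whose well-specified regret over $n$ rounds is at most $\sqrt{Dn}$ with probability $1-e^{-u}$, where $\log T\lesssim u\lesssim D$, into one with regret $O(\sqrt{DT}+\sqrt{D/u}\,\bar\varepsilon T)$. The factor $\sqrt{D/u}$ cannot be improved by more than a constant in general.

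## 1 INTRODUCTION

In the misspecified linear contextual bandit (MLCB) problem, a learner faces $K$ vectors in $\mathbb R^d$, called arms, in each of $T$ rounds. It plays one and receives a noisy reward, whose mean is within $\varepsilon$ of an unknown linear function of the arm. The regret is the total mean reward lost relative to the best arm of each round.

Takemura et al. (2021) obtained $\tilde O(\sqrt{dT\log K}+\varepsilon\sqrt d\,T)$ regret without knowing $\varepsilon$, where $\tilde O(\cdot)$ hides logarithms of $d$, $T$ and the inverse failure probability. Their algorithm distributes its observations over *stages*. The stages limit the bias caused by misspecification. They also make the arms stored in a stage independent of that stage's noise, which gives the first term $\sqrt{dT\log K}$ instead of $d\sqrt T$.

Their model lets the approximation error vary from round to round. It is natural for such an error to respond to past events, as when a good recommendation slightly improves a user's next rating. In that case the noise of one stage can influence the rewards of an earlier stage, and hence the arms that the later stage stores. We therefore ask:

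*Can an arbitrarily small error that reacts to the history destroy the guarantee? If so, can another algorithm attain it?*

**Table 1: Regret Bounds for Unknown Misspecification.** Here $\bar\varepsilon\le\varepsilon$ is the root-mean-square error over the rounds.

| | Regret | Guarantee | History-dependent error |
|---|---|---|---|
| Foster et al. (2020) | $\tilde O(d\sqrt T+\bar\varepsilon\sqrt d\,T)$ | expectation | not considered |
| Takemura et al. (2021) | $\tilde O(\sqrt{dT\log K}+\varepsilon\sqrt d\,T)$ | high probability | fails (Theorem 2) |
| **This work** | $\tilde O(\sqrt{dT\log K}+\bar\varepsilon\sqrt d\,T)$ | high probability | allowed |

Our contribution is to answer both questions affirmatively. First, we construct two-armed instances with $d=O(\log T)$ on which the staged algorithm plays the worse arm in all but $O(\log T)$ rounds (Theorem 2). One instance has $\varepsilon=0$ and conditionally sub-Gaussian noise. Thus Theorem 1 of Takemura et al. (2021) needs a stronger assumption on the noise than the one stated there.

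Second, we recover the bound through a general reduction (Theorem 1). It rounds each reward to one bit and distributes the rounds at random among many copies of a *base algorithm*, which needs no robustness of its own. For a copy that sees $n$ rounds, misspecification acts as a change of measure with divergence $O(n\bar\varepsilon^2)$. A guarantee with failure probability $e^{-u}$ therefore survives as long as $n\bar\varepsilon^2\le u$. A test on the observed rewards finds a suitable $n$ at a constant-factor cost.

This explains why $\log K$ is absent from the second term. The cost of misspecification is governed by the ratio $D/u$, and in the linear problem $\log K$ appears in both $D$ and $u$. Theorem 3 shows that the resulting cost is optimal in the worst case over classes, even for learners that know $\varepsilon$.

## 2 RELATED WORK

Stages were introduced by Auer (2002) and Chu et al. (2011), who assume independent rewards. Lattimore et al. (2020) obtained $\tilde O(d\sqrt T+\varepsilon\sqrt d\,T)$ regret for known $\varepsilon$ and showed that the factor $\sqrt d$ is nearly necessary. Foster et al. (2020) adapted to an unknown $\bar\varepsilon$ using regression oracles. Their second term has no logarithmic factor, whereas ours has one. Hu et al. (2026) extended that analysis to adaptive arm sets, keeping the first term $d\sqrt T$, and assumed an oblivious environment for their $K$-armed result. Some restriction on the features is necessary for our bound, since adaptive features force $\Omega(d^{3/4}\sqrt T)$ regret when $K=d$ and $T\ge d^2$ (Jin, 2026).

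Several of our ingredients are known:

- Agrawal and Goyal (2012) rounded bounded rewards to Bernoulli rewards.
- Lykouris et al. (2018) protected algorithms against corruption by subsampling.
- Wei and Luo (2021) ran black-box copies at several scales to handle non-stationarity.
- Cutkosky et al. (2020), Krishnamurthy et al. (2021) and Wei et al. (2022) used reward comparisons to abandon a misspecified learner.
- The Cauchy–Schwarz change of measure in Lemma 1 is standard.

The reductions of Wei et al. (2022) and Liu et al. (2024) start from algorithms that already tolerate a known amount of corruption. Ours starts from a well-specified guarantee.

The bias in Theorem 2 has the same origin as in known lower bounds for regression with adaptive covariates (Lattimore, 2023). Our construction makes the algorithm produce such a design from a fixed sequence of arm sets.

## 3 PROBLEM SETTING

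Let $T\ge3$, and let $\mathcal F$ be a known class of real functions on $\mathcal Z\times[K]$. Contexts $z_1,\dots,z_T\in\mathcal Z$ and an unknown $f\in\mathcal F$ are fixed in advance. Write $f_t(i)=f(z_t,i)$.

Before round $t$, the environment chooses a reward distribution with mean $\mu_t(i)$ for each arm $i$. This choice may depend on everything that has happened, including the learner's past random choices. Let $\mathcal H_{t-1}$ be the history up to and including this choice. The learner then sees $z_t$, chooses $i_t$, and receives a reward $r_t$ from the distribution of that arm. Define

$$\varepsilon_t=\max_i|\mu_t(i)-f_t(i)|,\qquad \bar\varepsilon^{\,2}=\frac1T\sum_{t=1}^T\varepsilon_t^2 .$$

These quantities are random and unknown to the learner. The regret is

$$\mathrm{Reg}(t)=\sum_{\tau\le t}\Delta_\tau,\qquad \Delta_t=\max_i\mu_t(i)-\mu_t(i_t).$$

We also use the *model regret* $g_t=\max_if_t(i)-f_t(i_t)\ge0$, which satisfies

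$$\Delta_t\le g_t+2\varepsilon_t.\tag{1}$$

In the MLCB problem, $z_t=(x_t(i))_{i\in[K]}$ and $f_t(i)=\theta^\top x_t(i)$, with $\|x_t(i)\|_2\le L$ and $\|\theta\|_2\le M$. Each reward distribution is $R$-sub-Gaussian about its mean. We will reduce this case to the following bounded one.

**Assumption 1** (bounded rewards)**.** All rewards and all functions in $\mathcal F$ take values in $[-1/2,1/2]$.

An *ideal instance* consists of a fixed context sequence, a function $f\in\mathcal F$, and rewards in $\{-1,1\}$ with conditional mean exactly $f_t(i_t)$. The mean determines the law of such a reward, so an ideal instance cannot react to the history.

**Assumption 2** (base algorithms)**.** We are given $u\ge6\log T$ and integers $n_1,n_2,\dots$ with $n_1\ge6u$ and $n_{k+1}\ge4n_k$. For each $k$ with $n_k\le T$, we have an algorithm $\mathcal A_k$ whose regret on every ideal instance of length at most $n_k$ is at most $2^{-k}n_k$ with probability at least $1-e^{-u}$.

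In particular, $n_k\ge4^ku$. We call $k$ the *level* of $\mathcal A_k$.

## 4 PROPOSED ALGORITHM

Define

$$J=\max\{k:n_k\le T\},\qquad q_k=\frac{n_k}{2T},\qquad m_k=\left\lceil\frac{2T}{n_k}\right\rceil,\qquad \rho_k=2^{-k}T.$$

If $n_1>T$, the learner plays arbitrarily. Otherwise it runs Algorithm 1, which maintains a current level $j$. Most rounds go to copies of $\mathcal A_j$, called *workers*. Each lower level $k$ has one *monitor*, a copy of $\mathcal A_k$ that is less accurate but tolerates more misspecification. The statistic $\Gamma_k$ estimates how far this monitor is ahead of the learner.

> **Algorithm 1** Proposed algorithm
>
> 1. Set $j\leftarrow J$ and create $m_J$ workers of level $J$.
> 2. For each $k<J$, create a monitor of level $k$ and set $\Gamma_k(0)=0$.
> 3. **For** $t=1,\dots,T$:
>    1. Call monitor $k$ with probability $q_k$, for $k<j$. With the remaining probability, call a uniformly random worker. Let $\xi_{k,t}$ indicate that monitor $k$ is called.
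>    2. Give $z_t$ to the called copy, play its arm $i_t$, and observe $r_t$.
>    3. Draw $y_t\in\{-1,1\}$ with mean $r_t$, and give it to that copy as its reward.
>    4. Set $\Gamma_k(t)=\Gamma_k(t-1)+(\xi_{k,t}/q_k-1)y_t$ for all $k<j$.
>    5. If $\Gamma_k(t)>20\rho_k$ for some $k<j$, set $j$ to the smallest such $k$, retire the workers and all monitors of level at least $j$, and create $m_j$ new workers of level $j$.

A copy of level $k$ that has already been called $n_k$ times plays arm 1. The sampling step is well defined because $\sum_{k<J}q_k\le1/6$. Every copy of level $k$ is called with a fixed probability of at most $q_k$ throughout its life. A round requires one call to a base algorithm and $O(\log T)$ further operations.

For the MLCB problem, our base algorithm is that of Takemura et al. (2021), with their parameters $\lambda=1$ and $c=2$. We call it the *staged algorithm*. It takes a horizon $n>d$ and a radius $\alpha$. Each stage $s$ stores pairs $(x,r)$ and computes from them

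$$V_s=I+\sum xx^\top,\qquad \hat\theta_s=V_s^{-1}\sum rx.$$

The *width* of an arm is $w_s(x)=\sqrt{x^\top V_s^{-1}x}$, and its *index* is $U_s(x)=\hat\theta_s^\top x+\alpha w_s(x)$. A round starts at $s=1$ with all arms as candidates, and each stage applies the first rule that fits.

- **(S1)** If all candidates have $w_s\le\sqrt{d/n}$, play one with the largest index and store nothing.
- **(S2)** If all candidates have $w_s\le2^{-s}$, discard those whose index is more than $2\alpha2^{-s}$ below the largest, and go to stage $s+1$.
- **(S3)** Otherwise, play the first candidate with $w_s>2^{-s}$ and store the observation in stage $s$.

At most $S=\lceil\log_2(n/d)/2\rceil$ stages are used.

## 5 REGRET ANALYSIS

Call level $k$ *valid* if $n_k\le T$ and $n_k\bar\varepsilon^{\,2}\le u$. Let $k^*$ be the largest valid level, or $0$ if there is none. Like $\bar\varepsilon$, it is random.

**Theorem 1.** Let $\delta\in(0,1)$, and suppose that Assumptions 1 and 2 hold with $u\ge6\log(T/\delta)$. With probability at least $1-\delta$, Algorithm 1 satisfies
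$$\mathrm{Reg}(T)\le34\cdot2^{-k^*}T.$$

**Corollary 1.** Let Assumption 1 hold, and let $u\ge6\log(T/\delta)$, $C\ge\sqrt{2u}$ and $a\in[1/2,1)$. Suppose that for each $n\le T$, some algorithm has regret at most $Cn^a$ with probability at least $1-e^{-u}$ on ideal instances of length at most $n$. For a choice of $(n_k)$ depending only on $C$ and $a$, with probability at least $1-\delta$,
$$\mathrm{Reg}(T)\le100\,C\max\left\{T^a,\ (\bar\varepsilon^{\,2}/u)^{1-a}\,T\right\}.$$

Taking $a=1/2$ and $C=\sqrt D$ gives the bound in the abstract.

**Corollary 2.** Consider the MLCB problem with $L=M=1$ and $|\mu_t(i)|\le1$. Let $W=1+R\sqrt{2\log T}$. There is a polynomial-time algorithm that does not know $\bar\varepsilon$ and satisfies, with probability at least $1-\delta$,
$$\mathrm{Reg}(T)=O\!\left(\left(W\sqrt{dT\log(KT/\delta)}+\bar\varepsilon\sqrt d\,T\right)\log T\right).$$

To prove Theorem 1, we write

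$$\mathrm{Reg}(T)=\mathrm{Reg}^{high}+\mathrm{Reg}^{main}+\mathrm{Reg}^{low},$$

according to whether the current level is above, equal to, or below $k^*$. We first show that copies of valid levels keep their guarantees (Lemma 1). We then relate $\Gamma_k$ to the learner's regret (Lemma 2). These facts bound the first two terms and show that the third is zero.

### 5.1 Regret of a Single Copy

A copy of level $k$ *fails* if it is called more than $n_k$ times, or if the sum of $g_t$ over its calls exceeds $2^{-k}n_k$.

**Lemma 1.** For each copy, the probability that it fails and its level is valid is at most $\sqrt2\,e^{-u/6}$.

*Proof.* Let the copy have level $k$ and call probability $q\le q_k$. Condition on the history at its creation, and let $t_0$ be its first active round. Its *state* consists of everything it has seen or drawn, together with the times of its calls.

Consider the following *ideal continuation* from its state after round $t$. In each of the rounds $t+1,\dots,T$, the copy is called independently with probability $q$, and it receives a reward in $\{-1,1\}$ whose mean is given by $f$. Let $h_t$ be the probability that the copy has failed by the end of this continuation, counting its calls up to round $t$. If it has already failed, then $h_t=1$, because $g_\tau\ge0$.

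In the continuation from the initial state, the number of calls is binomial with mean at most $n_k/2$. By the Chernoff bound, it exceeds $n_k$ with probability at most $e^{-n_k/6}\le e^{-u}$. Conditionally on any set of at most $n_k$ call times, the copy faces an ideal instance. Hence

$$h_{t_0-1}\le2e^{-u}.$$

In an active round $t$, the state is updated by the call indicator and, if the copy is called, by its own random choices and $y_t$. Given $\mathcal H_{t-1}$, let $P$ and $Q$ be the actual and ideal laws of this update. Then $\mathbb E_Q[h_t]=h_{t-1}$. The density $dP/dQ$ equals $1$ if the copy is not called, and otherwise equals

$$\frac{1+y_t\mu_t(i_t)}{1+y_tf_t(i_t)}.$$

For real numbers $\mu$ and $|\nu|\le1/2$,

$$\sum_{y=\pm1}\frac{(1+y\mu)^2}{2(1+y\nu)}=1+\frac{(\mu-\nu)^2}{1-\nu^2}\le1+\frac43(\mu-\nu)^2 .$$

Therefore $\mathbb E_Q[(dP/dQ)^2]\le1+\frac43q\varepsilon_t^2$. The Cauchy–Schwarz inequality gives

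$$\mathbb E_P\big[\sqrt{h_t}\big]=\mathbb E_Q\!\left[\frac{dP}{dQ}\sqrt{h_t}\right]\le e^{2q\varepsilon_t^2/3}\sqrt{h_{t-1}}.$$

Since $\varepsilon_t$ is $\mathcal H_{t-1}$-measurable, the process

$$Z_t=\sqrt{h_t}\,\exp\!\left(-\frac{2q}3\sum_{\tau=t_0}^t\varepsilon_\tau^2\right),$$

stopped when the copy retires, is a nonnegative supermartingale. Its initial value is at most $\sqrt2e^{-u/2}$. If the copy fails and $k$ is valid, its final value is at least $e^{-n_k\bar\varepsilon^2/3}\ge e^{-u/3}$. Markov's inequality completes the proof. □

### 5.2 Accuracy of the Tests

We assume $n_1\le T$, since otherwise $k^*=0$ and Theorem 1 is trivial. For a valid level $k$, the inequality $n_k\ge4^ku$ implies

$$\sum_{t=1}^T\varepsilon_t\le\bar\varepsilon T\le\rho_k.\tag{2}$$

**Lemma 2.** With probability at least $1-\delta$, no copy of a valid level fails, and the following hold for every $k<J$ and every round $t$ in which monitor $k$ is active:

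$$\Gamma_k(t)\le\mathrm{Reg}(t)+3\rho_k,\tag{3}$$

$$\mathrm{Reg}(t)\le\Gamma_k(t)+7\rho_k\quad\text{if $k$ is valid}.\tag{4}$$

*Proof.* We use the inequality of Freedman (1975). If a martingale starts at zero, has increments at most $b$, and has total conditional variance at most $V$, then it ever reaches $x>0$ with probability at most $\exp(-x^2/(2V+2bx/3))$.

Fix $k$ and put $a_t=\xi_{k,t}/q_k-1$. Let $v_t$ be either $y_t+\Delta_t$ or $-(y_t+\Delta_t-2\varepsilon_t)$, so that $|v_t|\le3$. We have

$$\mathbb E[y_t+\Delta_t\mid\mathcal H_{t-1},\xi_{k,t},i_t]=\max_i\mu_t(i),$$

which is $\mathcal H_{t-1}$-measurable. Also, $\mathbb E[a_t\mid\mathcal H_{t-1}]=0$ while the monitor is active. Thus $\sum_\tau a_\tau v_\tau$, stopped at retirement, is a martingale with $b=3/q_k$ and $V=9T/q_k$. It reaches $3\rho_k$ with probability at most

$$\exp\!\left(-\frac{9q_k\rho_k^2}{18T+6\rho_k}\right)\le\exp\!\left(-\frac{9\cdot4^{-k}n_k}{42}\right)\le e^{-u/6}.$$

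There are at most $J\le T/n_1$ monitors and at most $\sum_{k\le J}3T/n_k\le4T/n_1$ workers, and $n_1\ge36$. By Lemma 1, the total probability of the exceptional events is at most

$$(5\sqrt2+2)\frac{T}{36}\,e^{-u/6}\le\delta.$$

Suppose that none occurs. The first choice of $v_t$ gives $\Gamma_k(t)\le3\rho_k-\sum_{\tau\le t}a_\tau\Delta_\tau$, which implies (3) because $a_\tau\ge-1$. The second choice gives

$$\mathrm{Reg}(t)\le\Gamma_k(t)+3\rho_k+2\sum_{\tau\le t}\varepsilon_\tau+\frac1{q_k}\sum_{\tau\le t}\xi_{k,\tau}(\Delta_\tau-2\varepsilon_\tau).$$

If $k$ is valid, its monitor does not fail. By (1), the last term is then at most $2^{-k}n_k/q_k=2\rho_k$. Together with (2), this proves (4). □

### 5.3 Bounds of $\mathrm{Reg}^{high}$, $\mathrm{Reg}^{main}$ and $\mathrm{Reg}^{low}$

*Proof of Theorem 1.* If $k^*=0$, the claim follows from $\Delta_t\le1$. Otherwise, assume the event of Lemma 2 and write $\rho=\rho_{k^*}$. All levels up to $k^*$ are valid.

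If $k^*=J$, then $\mathrm{Reg}^{high}=0$. If $k^*<J$, let $t_1$ be the last round played at a level above $k^*$. Monitor $k^*$ is still active in round $t_1$, so $\Gamma_{k^*}(t_1-1)\le20\rho$. One round changes $\Gamma_{k^*}$ by at most $1/q_{k^*}\le\rho$. By (4),

$$\mathrm{Reg}^{high}=\mathrm{Reg}(t_1)\le28\rho.$$

The rounds at level $k^*$ are played by workers of that level and by monitors of lower levels. None of them fails. Using (1), (2), $m_{k^*}n_{k^*}\le3T$, and $n_k\le4^{k-k^*}T$ for $k<k^*$, we obtain

$$\mathrm{Reg}^{main}\le m_{k^*}2^{-k^*}n_{k^*}+\sum_{k<k^*}2^{-k}n_k+2\rho\le3\rho+\rho+2\rho=6\rho.$$

Let $t_2$ be the last round played at a level of at least $k^*$. We have shown that $\mathrm{Reg}(t_2)\le34\rho$. For $k<k^*$ we have $\rho\le\rho_k/2$, so (3) gives

$$\Gamma_k(t_2)\le17\rho_k+3\rho_k=20\rho_k.$$

The level therefore does not fall below $k^*$ at the end of round $t_2$. Hence $t_2=T$ and $\mathrm{Reg}^{low}=0$. □

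### 5.4 Proofs of the Corollaries

*Proof of Corollary 1.* Let $b_k=(C2^k)^{1/(1-a)}$ and $n_k=4^k\lceil4^{-k}b_k\rceil$. The sequence $4^{-k}b_k$ is nondecreasing and is at least $C^2\ge2u$. Hence $n_1\ge6u$, $n_{k+1}\ge4n_k$, and $b_k\le n_k\le2b_k$. Moreover, $n_k\ge b_k$ gives $Cn_k^a\le2^{-k}n_k$, so Assumption 2 holds.

Let $N=\min\{T,u/\bar\varepsilon^{\,2}\}$. Since $N<n_{k^*+1}\le2b_{k^*+1}$, we have $2^{-k^*}\le2\sqrt2\,CN^{a-1}$. Now apply Theorem 1. □

For Corollary 2 we need the classical analysis of stages (Auer, 2002; Chu et al., 2011). We include it to show the dependence on $u$ and the exact use of independence.

**Lemma 3.** Let $u\ge6\log(KT)$, $d<n\le T$ and $\alpha=1+2\sqrt u$. On every ideal linear instance of length at most $n$ with $L=1$ and $M=1/2$, the staged algorithm has regret $O(\sqrt{dun}\log T)$ with probability at least $1-e^{-u}$.

*Proof.* Let $X_{t,s}$ be independent and uniform on $[-1,1]$. If round $t$ is stored in stage $s$, realize its reward as the sign of $f_t(i_t)-X_{t,s}$. The candidates reaching stage $s$ depend only on the data of earlier stages, and the decision to store an arm there additionally uses only $V_s$. By induction, the rounds and arms stored in stage $s$ are functions of $\{X_{t,s'}:t\le n,\ s'<s\}$. Conditionally on these variables, the noises stored in stage $s$ are independent, centered and 1-sub-Gaussian.

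For an arm $x$, the error $(\hat\theta_s-\theta)^\top x$ is the sum of two terms. The first is $-\theta^\top V_s^{-1}x$, whose magnitude is at most $w_s(x)$. The second is a linear combination of the stored noises whose squared coefficients sum to at most $w_s(x)^2$. Thus, except with probability $2nSKe^{-2u}\le e^{-u}$,

$$|(\hat\theta_s-\theta)^\top x|\le\alpha w_s(x)$$

for all rounds, stages and arms.

On this event, (S2) never discards an optimal arm, and every arm surviving stage $s$ has regret at most $4\alpha2^{-s}$. A round stored in stage $s$ therefore has regret at most $8\alpha2^{-s}$, which is trivially true also for $s=1$. A round decided by (S1) has regret at most $2\alpha\sqrt{d/n}$.

Let $N_s$ be the number of rounds stored in stage $s$. The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11) bounds the sum of $\min\{1,w_s^2\}$ over these rounds by $2d\log(1+n/d)$. Hence $4^{-s}N_s\le2d\log(1+n/d)$. Since $\sum_sN_s\le n$, the Cauchy–Schwarz inequality bounds the regret by

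$$2\alpha\sqrt{dn}+8\alpha\sqrt{2dSn\log(1+n/d)}.\qquad\square$$

*Proof of Corollary 2.* Clip each reward to $[-W,W]$. This changes each mean by at most

$$\int_{W-1}^\infty2e^{-x^2/(2R^2)}\,dx\le\frac{2R}{T}.$$

Then divide the rewards by $2W$. The resulting problem satisfies Assumption 1, has parameter $\theta/(2W)$, and has root-mean-square error at most $(\bar\varepsilon+2R/T)/(2W)$.

Take $u=6\log(KT/\delta)$. By Lemma 3, Corollary 1 applies with $a=1/2$ and $C=\Theta(\sqrt{du}\log T)$. For $n\le d$ the required base guarantee is trivial. The original regret is at most $2W$ times the new regret, plus $4R$, which gives the claim. □

## 6 LOWER BOUNDS

### 6.1 Linear Regret of the Staged Algorithm

We now run the staged algorithm directly on the observed rewards, with horizon $T$.

**Theorem 2.** Let $\alpha\ge2$, let $d\ge10^7\alpha^2$ be even, and let $T\ge100d$. In each of the following cases there is an MLCB instance with $K=2$, $R=M=1$, $L=60\alpha$ and features fixed in advance, on which the staged algorithm has

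$$\mathrm{Reg}(T)\ge\frac\alpha2(T-2d)$$

with probability at least $1-e^{-d/2000}$.

- **(a)** The model is exactly linear, and the noise distribution depends on the preceding noise.
- **(b)** The noises are independent, and the approximation error depends on the preceding noise and is bounded by any prescribed $\varepsilon\in(0,1]$.

For $R=M=1$ and $K=2$, Theorem 1 of Takemura et al. (2021) prescribes $\lambda=1$ and $\alpha=1+\sqrt{2\log(4ST/\delta)}$, and it permits $c=2$. For fixed $\delta$ and large $T$, we may therefore take $d=\Theta(\log T)$. Instance (a) satisfies their Assumptions 1 and 2, so their stated bound would be $\tilde O(\sqrt T)$. The step that fails is the confidence bound in their Lemma 3. Our example does not apply to fixed errors with independent noise, or to their alternative radius of order $\sqrt d$.

The size of $L$ is immaterial. Dividing the features, rewards, radius and $\sqrt\lambda$ by $60\alpha$ preserves all decisions. It gives an instance covered by Corollary 2 on which the staged algorithm has regret at least $(T-2d)/120$.

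The construction lets stage 1 learn about a noise value stored in stage 2. Stage 1 then admits a related arm to stage 2 more often when that noise was positive.

*Proof.* Write $d=2m+2$, so that $m\ge0.4d\ge4\cdot10^6\alpha^2$. Take an orthonormal basis $e_*,e_0,e_1,\dots,e_m,e_1',\dots,e_m'$, and let $\theta=e_*$. Set $\omega=\sqrt{7/30}<1/2$. Set $\tau=-1/2$ in case (a) and $\tau=0$ in case (b).

Choose $H\in(\alpha/2,2\alpha)$ such that

$$\frac{4H^3}{1+4H^2}+\frac{\alpha H}{\sqrt{1+4H^2}}=\alpha+\alpha\omega+\frac\tau{10}.\tag{5}$$

The right side lies in $(\alpha,1.5\alpha)$. The left side is below $\alpha$ at $H=\alpha/2$ and above $1.6\alpha$ at $H=2\alpha$. Hence $H$ exists by continuity. Define

$$A=He_*,\qquad Y=60\alpha e_0,\qquad C_j=\tfrac13(e_0-e_j+e_j').$$

To *offer* one vector means to make both arms equal to it. Rewards equal $\theta^\top x$ exactly unless stated otherwise. Whenever stage 1 or 2 is reached below, some candidate has width above $1/10\ge\sqrt{d/T}$, so (S1) never applies in these stages.

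We use one elementary fact. Suppose that $\|x\|_2>1$, that $x$ has been stored $p$ times in a stage, and that it is orthogonal to the other vectors stored there. Then

$$w_s(x)^{-2}=p+\|x\|_2^{-2}\in(p,p+1).\tag{6}$$

*Phase 1.* Offer $A$ for 20 rounds. By (6), four observations are stored in stage 1 and sixteen in stage 2. From then on, $w_1(A)<1/2$ and $w_2(A)<1/4$, so $A$ is never stored in either stage again. Its index $U_1(A)$ equals (5), and

$$U_2(A)\le H+\alpha/4\le9\alpha/4.\tag{7}$$

*Phase 2.* For each $j=1,\dots,m$, play three rounds.

1. Offer $e_j/3$, with an independent uniform sign $\sigma_j$ as noise. Its width is $1/3$ in both stages, so it is stored in stage 2 with reward $\sigma_j$.
2. Offer $3e_j'$. It is stored in stage 1, with a reward $\zeta_j$ defined as follows. In case (a), $\zeta_j$ is noise, equal to $0$ if $\sigma_j=1$ and to a fresh uniform sign otherwise. In case (b), there is no noise and the mean is $\zeta_j=\varepsilon\sigma_j$.
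3. Present the arms $A$ and $C_j$.

In the third round, $w_1(C_j)^2=(1+1+1/10)/9=\omega^2$ and $U_1(C_j)=\alpha\omega+\zeta_j/10$. Rule (S2) applies in stage 1. By (5), $A$ has the larger index, and $C_j$ survives exactly when $\zeta_j\ge\tau$.

If $C_j$ survives, then $w_2(C_j)\ge1/3$, because stage 2 has not seen $e_j'$. It is then the only candidate of width above $1/4$, and it is stored in stage 2 with reward $0$. If it does not survive, stages 1 and 2 are unchanged.

Let $G$ be the set of $j$ for which $C_j$ survives, and let $\Sigma=\sum_{j\in G}\sigma_j$. The variables $\sigma_j\mathbf 1[j\in G]$ are independent and lie in $[-1,1]$. Their mean is $1/4$ in case (a) and $1/2$ in case (b). By Hoeffding's inequality,

$$|G|\ge\Sigma\ge m/5\tag{8}$$

with probability at least $1-e^{-m/800}\ge1-e^{-d/2000}$. Assume (8).

Apart from the separate coordinate $e_*$, the estimate $\hat\theta_2$ minimizes

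$$v_0^2+\sum_{j=1}^m\left(v_j^2+v_j'^2+\Big(\frac{v_j}3-\sigma_j\Big)^2\right)+\frac19\sum_{j\in G}(v_0-v_j+v_j')^2 .$$

For $j\in G$, the terms involving $j$ equal, up to a constant,

$$\frac{(v_j-0.3\sigma_j)^2}{0.9}+(-v_j')^2+\frac{(v_0-v_j+v_j')^2}9 .$$

The three quantities being squared sum to $v_0-0.3\sigma_j$. Minimizing over all $v_j$ and $v_j'$ thus leaves, up to a constant,

$$v_0^2+\frac1{10.9}\sum_{j\in G}(v_0-0.3\sigma_j)^2 .$$

The minimizer of this quadratic is $\hat\theta_2^\top e_0$. By the Schur complement formula, its leading coefficient is $w_2(e_0)^{-2}$. By (8),

$$\hat\theta_2^\top e_0=\frac{0.3\,\Sigma}{10.9+|G|}\ge\frac1{20},\qquad w_2(e_0)^2=\frac{10.9}{10.9+|G|}\le\frac{55}m .$$

Consequently,

$$U_2(Y)\ge3\alpha,\qquad w_2(Y)<1/4.\tag{9}$$

*Phase 3.* Offer $Y$ four times. By (6), all four observations are stored in stage 1, after which $\omega<w_1(Y)<1/2$ and $U_1(Y)=\alpha w_1(Y)$.

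Present $A$ and $Y$ in every remaining round. Both survive stage 1, by (5) and $\tau\le0$. Rule (S2) applies in stage 2, and by (7) and (9) it discards $A$. The algorithm plays $Y$, and stages 1 and 2 never change again. Each such round has regret $H>\alpha/2$, and only $3m+24\le2d$ rounds precede them. □

### 6.2 Optimality of the Reduction

**Theorem 3.** Let $u$ and $(n_k)$ satisfy the numerical conditions of Assumption 2, and let $\varepsilon>0$. Let $\ell$ be the largest $k$ with $n_k\varepsilon^2\le u$, or $0$ if there is none. There is a class satisfying Assumptions 1 and 2 such that every learner has

$$\mathrm{Reg}(T)\ge2^{-\ell}T/16$$

with probability at least $1/2$ on some instance with $\max_t\varepsilon_t\le\varepsilon$. The instance is noiseless and independent of the history.

When $T\varepsilon^2\ge u$, every instance with $\bar\varepsilon\le\varepsilon$ has $k^*\ge\ell$, so Theorems 1 and 3 match up to an absolute constant. For $n_k=4^kD$, the lower bound is at least $\min\{1,\varepsilon\sqrt{D/u}\}\,T/16$. As in Lattimore et al. (2020), the proof uses misspecification to erase the information that locates a single good arm.

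*Proof.* Let $\gamma=2^{-\ell-4}$, and choose $N=2^p\in[2T,4T)$. There are no contexts. There are $N$ *candidate arms* and $N$ *code arms*, each family indexed by $\{0,1\}^p$. In instance $v$, candidate $v$ has reward $\gamma$ and all other arms have reward $0$.

A learner that sees only zeros tries at most $T\le N/2$ candidates. Averaging over $v$ shows that, in some instance, it never plays $v$ with probability at least $1/2$. Its regret is then $\gamma T$.

It remains to define the class. If $\varepsilon\ge\gamma$, take $\mathcal F=\{0\}$. Otherwise, let $\mathcal F=\{f_v\}$, where $f_v$ equals $\gamma\mathbf 1[i=v]$ on candidate $i$ and $\varepsilon(-1)^{\langle i,v\rangle}$ on code arm $i$. In either case, every instance is within $\varepsilon$ of $\mathcal F$.

Assumption 2 is trivial in the first case. In the second, play $n'=n_{\ell+3}>16u/\varepsilon^2$ uniformly random code arms. Then commit to the candidate $v'$ maximizing $\sum_ty_t(-1)^{\langle i_t,v'\rangle}$, where $y_t$ is the observed reward. On the ideal instance $f_v$, this sum has mean $n'\varepsilon$ if $v'=v$ and mean $0$ otherwise. By Hoeffding's inequality, the choice is wrong with probability at most $Ne^{-n'\varepsilon^2/8}\le e^{-u}$. When it is right, the regret over $n_k$ rounds is at most

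$$2\gamma\min\{n_k,n'\}=2^{-\ell-3}\min\{n_k,n_{\ell+3}\}\le2^{-k}n_k.\qquad\square$$

Theorem 3 concerns the worst class with a given well-specified guarantee. Particular classes can admit a smaller cost, as Maran and Szepesvári (2026) show for certain kernels.

## 7 CONCLUSION

An arbitrarily small dependence of the misspecification on the history can make the staged algorithm suffer linear regret. Nevertheless, $\tilde O(\sqrt{dT\log K}+\bar\varepsilon\sqrt d\,T)$ regret remains attainable with high probability and without knowledge of $\bar\varepsilon$. The bound follows from a reduction that turns confidence in a well-specified model into tolerance of misspecification, and this reduction is optimal up to a constant in the worst case over classes.

Two questions remain. The first term of Corollary 2 does not shrink as $R\to0$, because rounding adds noise of constant size, and it would be useful to remove this effect. Our algorithm also relies on randomization, and we do not know whether a deterministic algorithm can attain the same bound in this model.
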